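\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\begin{document}

\begin{center}
{\Large\bf Lower bounds for the coverage error of jackknife pseudo-value posteriors in complex surveys}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\quad
Bayesian jackknife empirical likelihood uses the study variable only through the jackknife pseudo-values of a $U$-statistic. We bound the accuracy of every confidence limit that is computed from the pseudo-values and the design information and has the usual normal approximation when the statistic is a mean. Subject to this, the likelihood, the prior and the effective sample size are arbitrary. We consider fixed-size designs with a limiting sampling fraction below one, a finite limiting design effect and no dominant weight. The populations come from a family of degree-two kernels with a finite-rank interaction and additive Gaussian noise. No such method has tail error $o(n^{-1/2})$, or equal-tailed coverage error $o(n^{-1})$, at every member of the family. For weights of order $1/n$, we find the exact local minimax constant for the tail error in this family and show that the two-sided rate is attained. One further statistic then reduces the tail error to $O(n^{-1})$. The one-sided barrier persists for a known kernel if it is the sum of any non-additive kernel of degree two and the mean of a second variable.

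\medskip
\noindent{\bf Keywords}\quad
Bayesian inference; Jackknife empirical likelihood; Minimax lower bound; Probability matching; Design effect.

\section{Introduction}
Many survey parameters, such as variances and probability weighted moments, are $U$-statistics of the finite population. Empirical likelihood (Owen, 1988) gives confidence intervals without a parametric model. For smooth functions of means of independent data, a Bartlett correction reduces their coverage error to $O(n^{-2})$ (DiCiccio, Hall and Romano, 1991). Chen and Sitter (1999) and Wu and Rao (2006) adapted the method to unequal probability sampling.

For $U$-statistics, Jing, Yuan and Zhou (2009) proposed computing the jackknife pseudo-values and treating them as a sample with unknown mean. Later variants, including the adjusted version of Chen and Ning (2016) and the survey version of Shang and Chen (2023a), change the second step and keep the first.

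Empirical likelihood was combined with a prior by Lazar (2003), by Rao and Wu (2010) for survey means, and by Cheng and Zhao (2019) for $U$-statistics. Shang and Chen (2023b) treated $U$-statistics in surveys and gave normal approximations to three posteriors. In their simulations a flat prior improves the coverage and the balance of the two tail error rates, and they name other priors as a next step. This raises the question of how much a better prior or likelihood could gain. For the mean of independent data the gain is large. No data-free prior gives empirical likelihood posterior quantiles with error $o(n^{-1/2})$ (Fang and Mukerjee, 2006), but a prior built from four sample moments gives error $o(n^{-1})$ (Mukerjee, 2008).

The closest results for $U$-statistics concern particular pivots. The Edgeworth expansion of Helmers (1991) for the Studentized $U$-statistic contains, besides the skewness, a constant that depends on the quadratic part of the kernel. Hinkley and Wei (1984), Helmers (1991) and Putter and van Zwet (1998) estimate such constants from pairs of observations. Bloznelis and G\"otze (2000) give an expansion for finite populations. Jing, Liu, Wang and Zhou (2026) prove optimal bounds for the normal approximation of jackknife-Studentized statistics. These results leave open whether some other function of the delete-one pseudo-values could be second-order accurate. The pseudo-values are dependent, their joint law involves the extra constant, and for some kernels they determine almost the whole sample. We know of no earlier second-order lower bound that covers arbitrary functions of them.

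This article proves such bounds. The main tool is an identity which turns the pseudo-values and the target of a $U$-statistic into the sample values and the mean of another population. We then average over a smooth prior, as in the shrinkage argument for matching priors (Datta and Mukerjee, 2004). The effect of the quadratic part on coverage turns out to depend only on the first-order behaviour of the method, much as first-order efficiency implies second-order efficiency for tests (Bickel, Chibisov and van Zwet, 1981). A kernel on labels combined with additive noise also appears in an extremal example of Jing et al.\ (2026).

Section 2 defines the methods and the populations. Section 3 states the lower bounds and the matching upper bounds. Section 4 treats the two kernels studied by Shang and Chen (2023b), and Section 5 concludes. All proofs are in the Appendix.

\section{Methodology}
Let $y_1,\dots,y_N$ be the population values and $h$ a symmetric kernel of degree two. The parameter is $\theta_N=\binom N2^{-1}\sum_{i<j}h(y_i,y_j)$. A sample $s$ of fixed size $n\ge3$ gives the $U$-statistic $T_n$ and the pseudo-values
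\begin{equation}\label{pv}
\hat v_i=nT_n-(n-1)T_{n-1}^{(-i)}
=\frac1{n-2}\Big\{2\sum_{j\in s,\,j\ne i}h(y_i,y_j)-nT_n\Big\},\qquad i\in s .
\end{equation}
Their average is $T_n$. If $h(y_i,y_j)=(e_i+e_j)/2$, then $\hat v_i=e_i$ and $\theta_N$ is the population mean of the $e_i$.

\subsection{Pseudo-value rules}
Let $\cD$ denote the design information: the sample $s$, the inclusion probabilities, the auxiliary variables and any external randomization. Let $w_i$, $i\in s$, be functions of $\cD$ with sum one, such as normalized design or calibration weights. Put $w_i=0$ for $i\notin s$, and
\[
\hat V=\sum_{i\in s}w_i\hat v_i,\qquad a_i=w_i-\frac1N,\qquad
c_n=1-\frac nN,\qquad D_n=n\sum_{i=1}^Na_i^2 .
\]
Then $D_n=n\sum w_i^2-n/N\ge c_n$ is the design effect for a variable unrelated to the design. We allow $N=\infty$. In that case population averages are expectations and $c_n=1$, and equal weights give ordinary independent sampling.

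Fix $\alpha\in(0,1)$ and $z=\Phi^{-1}(\alpha)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. A \emph{pseudo-value rule} is a sequence $q_n$ of measurable functions of $((\hat v_i)_{i\in s},\cD)$. We call it \emph{regular at level $\alpha$} if
\begin{equation}\label{reg}
q_n=\hat V+z\sigma\sqrt{D_n/n}+o_p(n^{-1/2})
\end{equation}
whenever the $\hat v_i$ are independent draws, independent of $\cD$, from a fixed density with variance $\sigma^2$ and all moments finite.

Condition \eqref{reg} is the quantile form of the posterior normality in Rao and Wu (2010) and Shang and Chen (2023b), with a consistently estimated design effect. It is required only for means, and it asks for no rate, smoothness or equivariance. Some condition is needed, because the rule that returns $+\infty$ with probability $\alpha$ and $-\infty$ otherwise is exact.

\subsection{A family of populations}
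Let the labels $\xi_i$ be independent with law $P$, and let $\varepsilon_i$ be independent standard normal variables. The labels, the $\varepsilon_i$ and $\cD$ are mutually independent. Fix $\tau>0$ and
\[
\psi(\xi,\xi')=\sum_{k=1}^K\mu_kg_k(\xi)g_k(\xi'),\qquad K\ge1,\quad \mu_k\ne0,
\]
where the $g_k$ have mean zero and are orthonormal in $L^2(P)$. Let $\cF\subset L^2(P)$ be a finite-dimensional space of functions with all moments finite, containing the constants, the $g_k$ and $\xi\mapsto\psi(\xi,\xi)$. For $\kappa\in[0,1]$ and $t\in\cF$, the model $(\kappa,t)$ is
\begin{equation}\label{model}
h(y_i,y_j)=\kappa\psi(\xi_i,\xi_j)+\frac{e_i+e_j}2,\qquad e_i=t(\xi_i)+\tau\varepsilon_i .
\end{equation}
Probabilities $P_{\kappa,t}$ refer to both the population and the design. Define
\[
\sigma^2(t)=\Var t(\xi_1)+\tau^2,\qquad
\lambda(t)=\frac{E\{t(\xi_1)t(\xi_2)\psi(\xi_1,\xi_2)\}}{\sigma^3(t)} .
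\]

To interpret \eqref{model}, write the Hoeffding decomposition of a given kernel as $\psi(\xi,\xi')+\{t_0(\xi)+t_0(\xi')\}/2$. Here $\psi$ has finite rank if the kernel is a polynomial or if $P$ has finite support. For $t$ near $t_0$ and small $\tau$, the model $(1,t)$ is a small additive perturbation of the given problem. The model $(0,t)$ is its linearization, which is a mean.

Let $T_n(\psi)$ and $T_N(\psi)$ be the sample and population $U$-statistics of $\psi$. Define $\zeta_n\in\cF$ and $\Delta_n\in\mathbb R$ by
\begin{gather*}
\zeta_n(\xi)=\frac1{n-2}\Big\{2\sum_{j\in s}\psi(\xi,\xi_j)-2\psi(\xi,\xi)-nT_n(\psi)\Big\},\\
\Delta_n=T_N(\psi)-\bar\zeta_n,\qquad \bar\zeta_n=\frac1N\sum_{i=1}^N\zeta_n(\xi_i).
\end{gather*}
Both depend only on $s$ and the labels.

\begin{lem}\label{shift}
Suppose $n<N$. Put
\[
t'=t+\kappa\Big(\zeta_n+\frac{\Delta_n}{c_n}\Big),\qquad
\varepsilon_i'=\varepsilon_i-\frac{\kappa\Delta_n}{c_n\tau}1\{i\in s\},\qquad
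e_i'=t'(\xi_i)+\tau\varepsilon_i' .
\]
In the model $(\kappa,t)$, we have $\hat v_i=e_i'$ for all $i\in s$, and $\theta_N$ is the population mean of the $e_i'$.
\end{lem}

\section{Main results}
We let $n\to\infty$, with $N$ depending on $n$, under the following conditions.

\medskip
\noindent{\bf (C1)}\quad $c_n\to c\in(0,1]$.

\noindent{\bf (C2)}\quad $D_n\to D$ in probability for a finite constant $D$, and $\max_i|w_i|=o_p(n^{-1/2})$.

\medskip
\noindent Condition (C1) allows any limiting sampling fraction below one. Condition (C2) says that the design effect settles and that no weight dominates. The design enters the one-sided bound through
\[
Q=\frac c{\sqrt D}\Big\{2+\frac cD(z^2-1)\Big\},
\]
which is positive because $D\ge c$.

\subsection{Tail error rates}
\begin{thm}\label{one}
Assume {\rm(C1)} and {\rm(C2)}. Let $q_n$ be a pseudo-value rule that is regular at level $\alpha$, and put $C_n(\kappa,t)=P_{\kappa,t}(\theta_N\le q_n)$.

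{\rm(a)} For every infinitely differentiable probability density $\rho$ on $\cF$ with compact support, and every $\kappa\in[0,1]$,
\[
\sqrt n\int\{C_n(\kappa,t)-C_n(0,t)\}\rho(t)\,dt\to-\kappa\,\phi(z)Q\int\lambda(t)\rho(t)\,dt .
\]

{\rm(b)} Let $m_n(t)=\sqrt n\max_{\kappa\in\{0,1\}}|C_n(\kappa,t)-\alpha|$ and $\beta(t)=\frac12\phi(z)Q|\lambda(t)|$. For every non-empty open set $\cT\subset\cF$,
\[
\liminf_{n\to\infty}\ \sup_{t\in\cT}m_n(t)\ge\sup_{t\in\cT}\beta(t).
\]

{\rm(c)} For all $t$ outside a meagre subset of $\cF$, and hence for a dense set of $t$,
\[
\limsup_{n\to\infty}m_n(t)\ge\beta(t)>0 .
\]
\end{thm}

The limit in (a) is the same for all regular rules. A prior or a correction can therefore move error between a $U$-statistic and its linearization, but it cannot change the difference. When $c=D=1$, we have $Q=z^2+1$, and the limit is the extra term found by Helmers (1991) for the Studentized statistic. Part (c) shows that the failure occurs at fixed distributions.

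The theorem also applies to the validity check of Monahan and Boos (1992), which Shang and Chen (2023b) adopt. Let $H$ be the value at $\theta_N$ of a continuous posterior distribution function, and let $q_n$ be the largest $\alpha$-quantile. Then $P_{\kappa,t}(H\le\alpha)=C_n(\kappa,t)$. So (b) and (c) are lower bounds for the Kolmogorov distance of $H$ from the uniform law.

Since $C_n$ is an average of design probabilities over populations, (b) also gives, for each large $n$, a fixed finite population whose design-based tail error obeys the same bound.

\subsection{Coverage probabilities}
For an equal-tailed interval the terms of order $n^{-1/2}$ above cancel, because $Q$ is even in $z$. A barrier remains at the next order.

\begin{thm}\label{two}
Assume {\rm(C1)} and {\rm(C2)}, and let $\alpha>1/2$. Let $q_n^-$ and $q_n^+$ be pseudo-value rules that are regular at levels $1-\alpha$ and $\alpha$, and put $C_n^*(\kappa,t)=P_{\kappa,t}(q_n^-\le\theta_N\le q_n^+)$. There is a real-analytic function $b$ on $\cF$, not depending on the rules, such that for every $\rho$ as in Theorem \ref{one},
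\[
n\int\{C_n^*(0,t)-2C_n^*(\tfrac12,t)+C_n^*(1,t)\}\rho(t)\,dt\to\frac14\int b(t)\rho(t)\,dt .
\]
For constant $t$,
\[
b(t)=\frac{4c^2z\phi(z)}{D\tau^2}\,E\psi^2(\xi_1,\xi_2)>0 .
\]
Parts {\rm(b)} and {\rm(c)} of Theorem \ref{one} hold with
\[
m_n(t)=n\max_{\kappa\in\{0,1/2,1\}}|C_n^*(\kappa,t)-(2\alpha-1)|,\qquad \beta(t)=|b(t)|/16 .
\]
\end{thm}

For constant $t$, the value of $b$ reflects the upward bias of the jackknife variance estimator (Efron and Stein, 1981). No regular rule can remove the effect of this bias on coverage, whether by a Bartlett factor or by other means.

\subsection{Attainment of the bounds}
For the upper bounds we add one condition.

\medskip
\noindent{\bf (C3)}\quad $n\max_i|w_i|$ is bounded by a constant.

\medskip
\noindent Let $\tilde v_i=\hat v_i-T_n$, $\hat\sigma^2=n^{-1}\sum_{i\in s}\tilde v_i^2$ and $\hat\gamma=n^{-1}\sum_{i\in s}\tilde v_i^3/\hat\sigma^3$. Let $Q_n$ be $Q$ with $(c_n,D_n)$ in place of $(c,D)$, and put
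\[
A_n=n^2\sum_{i=1}^Na_i^3,\qquad S_n=\frac{c_nz^2}{2\sqrt{D_n}}-\frac{A_n(z^2-1)}{6D_n^{3/2}} .
\]
For a number $\ell$, consider the Cornish--Fisher limit
\[
q_n(\ell)=\hat V+\hat\sigma\sqrt{D_n/n}\,\big\{z+n^{-1/2}(\hat\gamma S_n+\ell Q_n)\big\}.
\]
For constant $\ell$ this is a regular pseudo-value rule. We also use a statistic, of the type used by Helmers (1991), that returns to the kernel:
\[
\hat\lambda=\frac1{n(n-1)\hat\sigma^3}\sum_{i,j\in s,\ i\ne j}\tilde v_i\tilde v_j\{h(y_i,y_j)-T_n\}.
\]

\begin{thm}\label{up}
Assume {\rm(C1)--(C3)} and fix $\ell$. Uniformly in $\cD$, in $\kappa\in[0,1]$ and in $t$ in compact subsets of $\cF$,
\begin{align}
P_{\kappa,t}\{\theta_N\le q_n(\ell)\mid\cD\}&=\alpha+n^{-1/2}\phi(z)Q_n\{\ell-\kappa\lambda(t)\}+O(n^{-1}),\label{up1}\\
P_{\kappa,t}\{\theta_N\le q_n(\hat\lambda)\mid\cD\}&=\alpha+O(n^{-1}).\label{up2}
\end{align}
The equal-tailed interval formed from the limits $q_n(0)$ has coverage error $O(n^{-1})$. For every $t_0\in\cF$,
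\begin{equation}\label{minimax}
\lim_{\eta\downarrow0}\ \inf_{(q_n)}\ \limsup_{n\to\infty}\ \sup_{\substack{0\le\kappa\le1\\ \|t-t_0\|<\eta}}\sqrt n\,|C_n(\kappa,t)-\alpha|
=\frac12\phi(z)Q|\lambda(t_0)|,
\end{equation}
where the infimum is over all pseudo-value rules regular at level $\alpha$.
\end{thm}

By \eqref{up2}, the error in \eqref{minimax} is caused by the reduction of the data to pseudo-values. One more number removes it.

\subsection{A known kernel}
The bounds do not rely on the kernel being hidden from the analyst. Call a symmetric kernel $h_0$ additive if $h_0(x,x')=\{h_0(x,x)+h_0(x',x')\}/2$ for all $x,x'$.

\begin{cor}\label{known}
Assume {\rm(C1)} and {\rm(C2)}. Let $h_0$ be any symmetric kernel of degree two that is not additive. For $y=(x,u)$ with $u$ real, let
\[
h(y,y')=h_0(x,x')+(u+u')/2 .
\]
For every pseudo-value rule regular at level $\alpha$ there is a fixed law of $y$ such that, for a population drawn from it independently of $\cD$,
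\[
\limsup_{n\to\infty}\sqrt n\,|\Pr(\theta_N\le q_n)-\alpha|>0 .
\]
Under this law $x$ takes at most two values and $u$ is normal given $x$. If $h_0$ is continuous on a connected space, then for every interval as in Theorem \ref{two} there is such a law under which the coverage error is not $o(n^{-1})$.
\end{cor}

\section{Examples}
\subsection*{Example 4.1: probability weighted moment}
The kernel $h_0(x,x')=\max(x,x')/2$ is continuous and not additive, so both parts of Corollary \ref{known} apply. Theorems \ref{one}--\ref{up} apply around every non-degenerate law with finite support, such as that of a rating scale.

This example also shows why Corollary \ref{known} includes the variable $u$. Without it, \eqref{pv} determines the row sums $R_i=\sum_{j\ne i}h_0(x_i,x_j)$, and their ordered values satisfy
\[
R_{(n)}=\frac{n-1}2x_{(n)},\qquad R_{(i+1)}-R_{(i)}=\frac{i-1}2(x_{(i+1)}-x_{(i)}).
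\]
A rule written for this one kernel can therefore recover every order statistic except the minimum.

\subsection*{Example 4.2: variance}
Let $\xi$ be real and non-degenerate, with all moments finite, mean $\nu$ and central moments $\nu_k$. For the kernel $(\xi-\xi')^2/2$ we have $\psi=-(\xi-\nu)(\xi'-\nu)$ and $t_0=(\xi-\nu)^2$. Take $\cF$ to be the polynomials of degree at most two. Then
\[
\lambda(t_0)=-\frac{\nu_3^2}{(\nu_4-\nu_2^2+\tau^2)^{3/2}} .
\]
For exponential $\xi$ and small $\tau$ this is close to $-0.177$. With $c=D=1$ and $\alpha=0.975$, the difference in Theorem \ref{one}(a) near $t_0$, at $\kappa=1$, is about $0.05/\sqrt n$. At $n=100$ this leading term is one fifth of the nominal tail probability.

The whole family arises from the single kernel $(x-x')^2/2+(u+u')/2$, by taking $x=\sqrt\kappa\,\xi$ and $u=e-\kappa t_0(\xi)$. Suppose that $\xi$ has a density and that sampling is independent with equal weights. The parameter $E(x^2+u)-(Ex)^2$ is then a smooth function of the mean of $(x,x^2+u)$, or of $u$ alone when $\kappa=0$. These variables have densities and all moments. Bartlett-corrected empirical likelihood on the raw data therefore has coverage error $O(n^{-2})$ at each $(\kappa,t)$ (DiCiccio, Hall and Romano, 1991). By Theorem \ref{two}, no interval with regular pseudo-value endpoints achieves even $o(n^{-1})$ at each $(\kappa,t)$.

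\section{Conclusion}
Under (C1) and (C2), a posterior that is built from pseudo-values and design information, and keeps its normal approximation for means, cannot be second-order accurate throughout the family \eqref{model}. Under (C3) as well, the best orders in this family are $n^{-1/2}$ for a tail and $n^{-1}$ for an equal-tailed interval, and \eqref{minimax} gives the one-sided constant. A second-order matching prior must use information on the kernel beyond the pseudo-values.

The lower bounds carry over to any larger class of populations. The upper bounds are proved only for the family \eqref{model}, in which the study variable is independent of the design, and they say nothing about validity under informative sampling. We have not shown that the two-sided constant is sharp. It also remains open which fixed kernels without a free additive term obey the same barrier.

\appendix
\section{Proofs}
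We write $O_*(r_n)$ for a random element whose $L^p$ norm is $O(r_n)$ for every finite $p$. For a function $f$ of $(\xi,\varepsilon)$, let $\tilde f_i=f(\xi_i,\varepsilon_i)-Ef$ and
\[
X_n(f)=\frac1{\sqrt n}\sum_{i\in s}\tilde f_i,\quad
Y_n(f)=X_n(f)-\frac{\sqrt n}N\sum_{i=1}^N\tilde f_i,\quad
B_n(f)=\sqrt n\sum_{i=1}^Na_i\tilde f_i .
\]
For $N=\infty$, $Y_n=X_n$. Given $\cD$, the cross-covariance matrix of $(X_n,Y_n,B_n)(f)$ and $(X_n,Y_n,B_n)(f')$ is $\Cov(f,f')\Sigma(c_n,D_n)$, where
\[
\Sigma(c,D)=\begin{pmatrix}1&c&c\\c&c&c\\c&c&D\end{pmatrix}.
\]
Let $X,Y,B$ be centred jointly Gaussian linear maps with the same structure and matrix $\Sigma(c,D)$. By (C2), $\sum|\sqrt n\,a_i|^3\le D_n\max|\sqrt n\,a_i|\to0$ in probability. Lyapunov's theorem, applied given $\cD$, shows that $(X_n,Y_n,B_n)$ converges in law to $(X,Y,B)$ on any finite set of functions with all moments finite.

Write $X_k=X(g_k)$, and similarly $Y_k$ and $B_k$. Put $\sigma=\sigma(t)$ and $r_k=E(tg_k)/\sigma$, so that $\sigma\lambda(t)=\sum\mu_kr_k^2$. With $e=t(\xi)+\tau\varepsilon$, define
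\begin{gather*}
J=2\sum_k\mu_kX_kg_k,\qquad W=\sum_k\mu_k(Y_k^2+c),\qquad R=-\frac{B(e)}{\sigma\sqrt D},\\
M=\sum_k\mu_k\{2z\sqrt D\,r_kX_k+2X_kB_k-Y_k^2-c\}.
\end{gather*}
Thus $J$ is a random element of $\cF$ and $R$ is standard normal. The symbols $X_{nk},Y_{nk},B_{nk},J_n,W_n,M_n$ denote the same expressions in $X_n,Y_n,B_n,c_n,D_n$.

Finally, let $Z_n=X_n(\varepsilon)$. Let $\cG$ be the $\sigma$-field generated by $\cD$, all labels, the $\varepsilon_i$ with $i\notin s$, and the residuals $\varepsilon_i-Z_n/\sqrt n$ with $i\in s$. Then $Z_n$ is standard normal and independent of $\cG$.

\begin{proof}[Proof of Lemma \ref{shift}]
Formula \eqref{pv} is linear in $h$, so
\begin{equation}\label{vz}
\hat v_i=e_i+\kappa\zeta_n(\xi_i),\qquad i\in s .
\end{equation}
This equals $e_i'$, since the two terms containing $\Delta_n$ cancel. If $\bar e$ is the population mean of the $e_i$, that of the $e_i'$ is
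\[
\bar e+\kappa\bar\zeta_n+\Big(1-\frac nN\Big)\frac{\kappa\Delta_n}{c_n}=\bar e+\kappa T_N(\psi)=\theta_N .\qedhere
\]
\end{proof}

\begin{lem}\label{exp}
$\sqrt n\,\zeta_n=J_n+O_*(n^{-1/2})$ and $n\Delta_n=W_n+O_*(n^{-1/2})$.
\end{lem}

\begin{proof}
By Rosenthal's inequality, $X_{nk}$ and $Y_{nk}$ are $O_*(1)$, and the sample and population means of $g_k^2$ are $1+O_*(n^{-1/2})$. The population mean of $g_k$ is $(X_{nk}-Y_{nk})/\sqrt n$. Hence, with errors $O_*(n^{-1/2})$,
\begin{align*}
nT_n(\psi)&\simeq\sum\mu_k(X_{nk}^2-1),\\
nT_N(\psi)&\simeq\sum\mu_k\{(X_{nk}-Y_{nk})^2-n/N\},\\
n\bar\zeta_n&\simeq\sum\mu_k\{2X_{nk}(X_{nk}-Y_{nk})-2-(X_{nk}^2-1)\}.
\end{align*}
The first line and $2\sum_{j\in s}\psi(\cdot,\xi_j)=\sqrt nJ_n$ give the first claim. Subtracting the third line from the second gives the other.
\end{proof}

The next lemma concerns the Gaussian limit only. For real $\delta$ define
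\begin{gather*}
u(\delta)=B(t+\delta J)-\delta W+z\sqrt D\,\sigma(t+\delta J),\\
G_z(\delta,t)=\Pr\{u(\delta)+\tau B(\varepsilon)\ge0\}.
\end{gather*}

\begin{lem}\label{gauss}
For any $0<c\le\min(1,D)$,
\begin{equation}\label{EM}
E(M\mid R=z)=-\sigma\sqrt D\,Q\lambda(t),
\end{equation}
and $\partial_\delta G_z(0,t)=-\phi(z)Q\lambda(t)$. The function $\partial^2_\delta G_z(0,t)$ is real-analytic in $t$, and for constant $t$ it equals $2c^2z\phi(z)\sum\mu_k^2/(D\tau^2)$.
\end{lem}

\begin{proof}
We have $\Cov(X_k,R)=\Cov(Y_k,R)=-cr_k/\sqrt D$ and $\Cov(B_k,R)=-r_k\sqrt D$. Gaussian conditioning gives
\begin{gather*}
E(X_k\mid R=z)=-cr_kz/\sqrt D,\qquad E(X_kB_k\mid R=z)=c+cr_k^2(z^2-1),\\
E(Y_k^2\mid R=z)=c+c^2r_k^2(z^2-1)/D .
\end{gather*}
The $k$th brace in $M$ therefore has conditional mean
\[
-r_k^2\{2c+c^2(z^2-1)/D\}=-r_k^2\sqrt D\,Q,
\]
which proves \eqref{EM}.

Since $B(\varepsilon)$ is independent of $u(\cdot)$, we have $G_z(\delta,t)=E\Psi(u(\delta))$ with $\Psi(x)=\Phi(x/(\tau\sqrt D))$. Both $\Psi$ and $\sigma(\cdot)$ have bounded derivatives of every positive order. We may therefore differentiate under the expectation, and every $\delta$-derivative of $G_z$ is bounded. Direct differentiation gives
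\[
u'(0)=M,\qquad u''(0)=\frac{4z\sqrt D}\sigma\Big\{\sum\mu_k^2X_k^2-\Big(\sum\mu_kr_kX_k\Big)^2\Big\}.
\]
For a polynomial $F$ in the $X_k,Y_k,B_k$ and real $x$,
\[
E\{F\,\Psi(B(t)+x\sigma\sqrt D)\}=E(F1\{R\le x\})=\int_{-\infty}^xE(F\mid R=y)\phi(y)\,dy .
\]
Differentiating this identity once and twice at $x=z$, we obtain
\begin{align*}
\partial_\delta G_z(0,t)&=\frac{\phi(z)E(M\mid R=z)}{\sigma\sqrt D},\\
\partial_\delta^2G_z(0,t)&=\frac{\phi(z)E\{u''(0)\mid R=z\}}{\sigma\sqrt D}
+\frac1{\sigma^2D}\frac{d}{dy}\{\phi(y)E(M^2\mid R=y)\}\Big|_{y=z}.
\end{align*}
The first formula and \eqref{EM} give the first derivative. The second is $\sigma^{-2}$ times a polynomial in the $r_k$, so it is real-analytic in $t$.

For constant $t$, all $r_k$ vanish, $\sigma=\tau$, and $R$ is independent of the $X_k,Y_k,B_k$. The braces in $M$ are then independent with mean zero and variance
\[
4\Var(X_kB_k)+\Var(Y_k^2)-4\Cov(X_kB_k,Y_k^2)=4(D+c^2)+2c^2-8c^2 .
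\]
Hence $\partial^2_\delta G_z(0,t)=z\phi(z)\tau^{-2}\{4-(4D-2c^2)/D\}\sum\mu_k^2$, as stated.
\end{proof}

\begin{lem}\label{avg}
In the setting of Theorem \ref{one}, with $\delta=\kappa/\sqrt n$,
\begin{equation}\label{taylor}
\int C_n(\kappa,t)\rho(t)\,dt=I_{0n}+I_{1n}\delta+\tfrac12I_{2n}\delta^2+O(n^{-3/2}),
\end{equation}
where the $I_{jn}$ do not depend on $\kappa$ and $I_{jn}\to\int\partial_\delta^jG_z(0,t)\rho(t)\,dt$. In the setting of Theorem \ref{two}, the same holds for $C_n^*$ with $G_z-G_{-z}$ in place of $G_z$.
\end{lem}

\begin{proof}
Let $\chi_n(t,x)$ be the indicator of coverage in the model $(0,t)$, when the variables generating $\cG$ are held fixed and $Z_n=x$. The rule sees only the pseudo-values and $\cD$. By Lemma \ref{shift}, the indicator of coverage in the model $(\kappa,t)$ is therefore exactly $\chi_n((t,Z_n)+\delta H_n)$, where
\[
H_n=\Big(\sqrt n\Big(\zeta_n+\frac{\Delta_n}{c_n}\Big),\ -\frac{n\Delta_n}{c_n\tau}\Big)\in\cF\times\mathbb R .
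\]
This vector is $\cG$-measurable, and Lemma \ref{exp} gives
\[
H_n=(J_n,-W_n/(c_n\tau))+O_*(n^{-1/2})=O_*(1).
\]
Put $p(t,x)=\rho(t)\phi(x)$. Conditioning on $\cG$ and translating the variable of integration $\omega=(t,x)$, we get
\[
\int C_n(\kappa,t)\rho(t)\,dt=E\int\chi_n(\omega)\,p(\omega-\delta H_n)\,d\omega .
\]
The parameter $\kappa$ now appears only in the smooth function $p$. Let $\partial_v$ denote the derivative in direction $v$. The third derivatives of $p$ are integrable, so
\[
\big\|p(\cdot-v)-p+\partial_vp-\tfrac12\partial_v^2p\big\|_{L^1}\le C\|v\|^3 .
\]
Since $0\le\chi_n\le1$, \eqref{taylor} follows with
\[
I_{jn}=(-1)^jE\int\chi_n\,\partial^j_{H_n}p\,d\omega=\int E\{\chi_n(t,Z_n)\,\Pi_j(t;Z_n,H_n)\}\,dt .
\]
Here $\Pi_j(t;x,v)=(-1)^j\partial_v^jp(t,x)/\phi(x)$ is a polynomial in $(x,v)$ whose coefficients are bounded and compactly supported in $t$.

It remains to find the limits. Let $Z=X(\varepsilon)$, $Z^\perp=B(\varepsilon)-cZ$, $H_\infty=(J,-W/(c\tau))$ and
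\[
\chi(t,x)=1\{B(t)+\tau(cx+Z^\perp)+z\sqrt D\,\sigma(t)\ge0\}.
\]
In the model $(0,t)$, regularity gives
\[
\sqrt n(q_n-\theta_N)=B_n(e)+z\sqrt D\,\sigma(t)+o_p(1),
\]
and the limit law of this variable is continuous. Thus, for each $t$, the triple $(\chi_n(t,Z_n),Z_n,H_n)$ converges in law to $(\chi(t,Z),Z,H_\infty)$. Uniform integrability, followed by dominated convergence in $t$, gives
\[
I_{jn}\to I_j=\int E\{\chi(t,Z)\,\Pi_j(t;Z,H_\infty)\}\,dt .
\]
Now $Z$ is standard normal and independent of $(\chi,H_\infty)$, and
\[
E\chi((t,Z)+\delta H_\infty)=G_z(\delta,t).
\]
The same translation and Taylor expansion therefore give
\[
\int G_z(\delta,t)\rho(t)\,dt=I_0+I_1\delta+\tfrac12I_2\delta^2+O(|\delta|^3),
\]
which identifies the $I_j$. For an interval, the limiting indicator is almost surely the difference of the indicators $\chi$ for $z$ and $-z$, and the argument is unchanged.
\end{proof}

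\begin{proof}[Proof of Theorem \ref{one}]
Part (a) follows from Lemmas \ref{avg} and \ref{gauss}. With $\kappa=1$ it gives
\[
\liminf_n\int m_n\rho\,dt\ge\tfrac12\phi(z)Q\Big|\int\lambda\rho\,dt\Big| .
\]
Concentrating $\rho$ near any point of $\cT$ proves (b), even with the essential supremum of $m_n$ on the left.

For (c), we first check that $m_n$ is continuous outside a Lebesgue null set. Given $\cD$ and the labels, the $e_i$ are normal with means $t(\xi_i)$ and variance $\tau^2$. If $N<\infty$, the law of the population and $\cD$ is thus continuous in $t$ in total variation, and $C_n(\kappa,\cdot)$ is continuous. If $N=\infty$, the laws of the sample and $\cD$ are continuous in total variation and mutually absolutely continuous. Then $C_n(\kappa,\cdot)$ is continuous except where the target $Et(\xi_1)$ is an atom of $q_n$. This set is a countable union of hyperplanes.

For positive integers $j$ and $l$, let
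\[
F_{jl}=\{t:\ m_n(t)\le\beta(t)-1/l\ \text{ for all }n\ge j\}.
\]
If $F_{jl}$ were dense in a ball, its inequalities would hold almost everywhere on that ball. This contradicts (b) with the essential supremum, so each $F_{jl}$ is nowhere dense. The set $\{\beta=0\}$ is nowhere dense too, because $\sigma^3\lambda$ is a quadratic form with value $\mu_1\ne0$ at $g_1$. Part (c) holds outside the union of these sets, and the complement of this union is dense by Baire's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Put $b(t)=\partial_\delta^2(G_z-G_{-z})(0,t)$. Lemma \ref{gauss} shows that $b$ is real-analytic and gives its value at constant $t$, since $E\psi^2=\sum\mu_k^2$. In the second difference of \eqref{taylor} at $\kappa=0,\frac12,1$, the terms $I_{0n}$ and $I_{1n}\delta$ cancel exactly. What remains is $I_{2n}/(4n)+O(n^{-3/2})$, which proves the limit.

The absolute value of the second difference is at most four times the largest of the three coverage errors. This gives (b) with $\beta=|b|/16$. The zero set of a non-zero real-analytic function is nowhere dense, so (c) follows as before, using the atoms of both endpoints when $N=\infty$.
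\end{proof}

\begin{proof}[Proof of Theorem \ref{up}]
We work given $\cD$, and all bounds are uniform as in the statement. By (C1) and (C3), $D_n$ is bounded away from zero and infinity, $A_n$ is bounded, and $B_n(f)=O_*(1)$. Let $\tilde e=e-Ee$ and $\gamma=E\tilde e^3/\sigma^3$.

\emph{Step 1: stochastic expansion.} By \eqref{vz} and Lemma \ref{exp},
\begin{align*}
\sqrt n(\hat V-\theta_N)&=B_n(e)+\kappa B_n(\zeta_n)-\kappa\sqrt n\Delta_n\\
&=B_n(e)+\kappa n^{-1/2}\{B_n(J_n)-W_n\}+O_*(n^{-1}),\\
\hat\sigma^2&=\sigma^2+n^{-1/2}\Big\{X_n(\tilde e^2)+4\kappa\sigma\sum\mu_kr_kX_{nk}\Big\}+O_*(n^{-1}).
\end{align*}
We pass to $\hat\sigma$ by the inequality
\[
|\hat\sigma-\sigma-(\hat\sigma^2-\sigma^2)/(2\sigma)|\le(\hat\sigma^2-\sigma^2)^2/(2\sigma^3).
\]
Given the labels, $n\hat\sigma^2/\tau^2$ is non-central chi-squared with $n-1$ degrees of freedom, so $\hat\sigma^{-1}=O_*(1)$.

The quantities $\hat\sigma^3\hat\gamma$ and $\hat\sigma^3\hat\lambda$ are, up to $O_*(n^{-1})$, polynomials in finitely many sample means and in the coordinates of $\zeta_n=O_*(n^{-1/2})$. Replacing the means by expectations and $\zeta_n$ by zero gives, respectively, $\sigma^3\gamma$ and
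\[
E[\tilde e_1\tilde e_2\{\kappa\psi(\xi_1,\xi_2)+(\tilde e_1+\tilde e_2)/2\}]=\kappa\sigma^3\lambda(t).
\]
Hence $\hat\gamma=\gamma+O_*(n^{-1/2})$ and $\hat\lambda=\kappa\lambda(t)+O_*(n^{-1/2})$. For $\Xi=\sqrt n\{q_n(\ell)-\theta_N\}$ we obtain
\begin{gather*}
\Xi=B_n(e)+z\sigma\sqrt{D_n}+n^{-1/2}F_n+O_*(n^{-1}),\\
F_n=\kappa M_n+\frac{z\sqrt{D_n}}{2\sigma}X_n(\tilde e^2)+\sigma\sqrt{D_n}(\gamma S_n+\ell Q_n).
\end{gather*}
For $q_n(\hat\lambda)$ the same holds with $\ell=\kappa\lambda(t)$ in $F_n$, so we treat both cases together.

\emph{Step 2: smoothing.} Adding a constant $x$ to all sampled $\varepsilon_i$ adds $\tau x$ to $\hat V$ and $\tau xn/N$ to $\theta_N$. It leaves $\hat\sigma$, $\hat\gamma$ and $\hat\lambda$ unchanged. Thus $\Xi-\tau c_nZ_n$ is $\cG$-measurable. Put $\Psi_n(x)=\Phi(x/(\tau c_n))$ and $L_n=B_n(e)-\tau c_nZ_n+z\sigma\sqrt{D_n}$. Integrating out $Z_n$ and using Taylor's formula,
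\begin{equation}\label{smooth}
\begin{split}
\Pr(\Xi\ge0)&=E\Psi_n(\Xi-\tau c_nZ_n)\\
&=E\Psi_n(L_n)+n^{-1/2}E\{F_n\Psi_n'(L_n)\}+O(n^{-1}).
\end{split}
\end{equation}

\emph{Step 3: Gaussian replacement.} Let $U=\sum U_i$ be a sum of independent centred vectors with $\sum E\|U_i\|^p=O(n^{1-p/2})$ for all $p\ge2$. Let $U^\circ$ be centred Gaussian with the same covariance. Lindeberg's method replaces the $U_i$ one at a time by Gaussian vectors. It gives $Ef(U)=Ef(U^\circ)+O(n^{-1/2})$ for smooth $f$ with polynomially bounded derivatives.

If $U$ is scalar and the derivatives of $f$ are bounded, the $i$th replacement contributes $\frac16EU_i^3\,Ef'''(U^{(i)})+O(EU_i^4)$, where $U^{(i)}$ is the hybrid sum without its $i$th term. The first estimate and $EU_i^2=O(n^{-1/2})$ give $Ef'''(U^{(i)})=Ef'''(U^\circ)+O(n^{-1/2})$. Therefore
\[
Ef(U)=Ef(U^\circ)+\tfrac16EU^3\,Ef'''(U^\circ)+O(n^{-1}).
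\]

By (C3), these estimates apply to the sums appearing in $L_n$ and $F_n$. The third central moment of $L_n$ is $n^{-1/2}A_n\gamma\sigma^3$. Let $L$ and $F$ be the Gaussian versions of $L_n$ and $F_n$, formed with $\Sigma(c_n,D_n)$. The variable $Z=X(\varepsilon)$ is independent of $(L,F)$, because $\Cov(B(e),Z)=\tau c_n$ and $E(\varepsilon g_k)=E(\varepsilon\tilde e^2)=0$. Consequently
\[
E\{F\Psi_n(L+x)\}=E\big[F1\{R\le z+x/(\sigma\sqrt{D_n})\}\big],
\]
and likewise with $1$ in place of $F$. Evaluating and differentiating at $x=0$ gives $E\Psi_n(L)=\alpha$ and
\[
E\Psi_n'''(L)=\frac{(z^2-1)\phi(z)}{\sigma^3D_n^{3/2}},\qquad
E\{F\Psi_n'(L)\}=\frac{\phi(z)E(F\mid R=z)}{\sigma\sqrt{D_n}} .
\]
Also $E\{X(\tilde e^2)\mid R=z\}=-c_n\gamma\sigma^2z/\sqrt{D_n}$. Using this and \eqref{EM}, we find that \eqref{smooth} equals
\[
\alpha+\frac{\phi(z)}{\sqrt n}\Big\{\frac{\gamma A_n(z^2-1)}{6D_n^{3/2}}-\frac{\gamma c_nz^2}{2\sqrt{D_n}}+\gamma S_n+\ell Q_n-\kappa\lambda(t)Q_n\Big\}+O(n^{-1}).
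\]
The terms in $\gamma$ cancel, which proves \eqref{up1} and \eqref{up2}.

\emph{Step 4: consequences.} Both $Q_n$ and $S_n$ are even in $z$. The two limits $q_n(0)$ at levels $1-\alpha$ and $\alpha$ are therefore correctly ordered, and their errors of order $n^{-1/2}$ cancel. Ties have probability zero by Step 2. This proves the claim about the interval.

The lower bound in \eqref{minimax} is Theorem \ref{one}(b). For the upper bound, take $\ell=\lambda(t_0)/2$ in \eqref{up1} and average over $\cD$. Then use $EQ_n\to Q$, which follows from (C2) and bounded convergence, and the continuity of $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{known}]
For points $x_1$ and $x_{-1}$, put
\[
\mu(x_1,x_{-1})=\tfrac14\{h_0(x_1,x_1)-2h_0(x_1,x_{-1})+h_0(x_{-1},x_{-1})\}.
\]
Since $h_0$ is not additive, some pair has a value $\mu_1\ne0$. Let $\xi$ be uniform on $\{-1,1\}$, let $\psi=\mu_1\xi\xi'$ and $\tau=1$, and let $\cF$ be spanned by $1$ and $\xi$.

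Suppose that a pair has value $\kappa\mu_1$, and put $f(\xi)=h_0(x_\xi,x_\xi)-\kappa\mu_1$. Checking the cases $\xi=\xi'$ and $\xi\ne\xi'$ gives
\[
h_0(x_\xi,x_{\xi'})=\kappa\psi(\xi,\xi')+\{f(\xi)+f(\xi')\}/2 .
\]
Hence $y_i=(x_{\xi_i},\,e_i-f(\xi_i))$ realizes the model $(\kappa,t)$ with the fixed kernel $h$. The original pair gives $\kappa=1$, and $x_{-1}=x_1$ gives $\kappa=0$. Theorem \ref{one}(c) proves the first claim. If $h_0$ is continuous on a connected space, the intermediate value theorem supplies a pair with $\kappa=1/2$, and Theorem \ref{two} proves the second.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency of first and second order. \emph{Int. Statist. Rev.} 49, 169--175.

Bloznelis, M. and G\"otze, F. (2000). An Edgeworth expansion for finite-population $U$-statistics. \emph{Bernoulli} 6, 729--760.

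Chen, J. and Sitter, R. R. (1999). A pseudo empirical likelihood approach to the effective use of auxiliary information in complex surveys. \emph{Statist. Sinica} 9, 385--406.

Chen, Y.-J. and Ning, W. (2016). Adjusted jackknife empirical likelihood. arXiv:1603.04093.

Cheng, Y. and Zhao, Y. (2019). Bayesian jackknife empirical likelihood. \emph{Biometrika} 106, 981--988.

Datta, G. S. and Mukerjee, R. (2004). \emph{Probability Matching Priors: Higher Order Asymptotics}. Springer.

DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19, 1053--1061.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

Fang, K. T. and Mukerjee, R. (2006). Empirical-type likelihoods allowing posterior credible sets with frequentist validity: higher-order asymptotics. \emph{Biometrika} 93, 723--733.

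Helmers, R. (1991). On the Edgeworth expansion and the bootstrap approximation for a Studentized $U$-statistic. \emph{Ann. Statist.} 19, 470--484.

Hinkley, D. and Wei, B.-C. (1984). Improvements of jackknife confidence limit methods. \emph{Biometrika} 71, 331--339.

Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). Optimal normal approximation for symmetric statistics. arXiv:2610.02724.

Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. \emph{J. Amer. Statist. Assoc.} 104, 1224--1232.

Lazar, N. A. (2003). Bayesian empirical likelihood. \emph{Biometrika} 90, 319--326.

Monahan, J. F. and Boos, D. D. (1992). Proper likelihoods for Bayesian analysis. \emph{Biometrika} 79, 271--278.

Mukerjee, R. (2008). Data-dependent probability matching priors for empirical and related likelihoods. \emph{IMS Collections} 3, 60--70.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.

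Putter, H. and van Zwet, W. R. (1998). Empirical Edgeworth expansions for symmetric statistics. \emph{Ann. Statist.} 26, 1540--1569.

Rao, J. N. K. and Wu, C. (2010). Bayesian pseudo-empirical-likelihood intervals for complex surveys. \emph{J. R. Statist. Soc. B} 72, 533--544.

Shang, M. and Chen, X. (2023a). Jackknife empirical likelihood with complex surveys. arXiv:2303.09737.

Shang, M. and Chen, X. (2023b). Bayesian jackknife empirical likelihood with complex surveys. arXiv:2309.06781.

Wu, C. and Rao, J. N. K. (2006). Pseudo-empirical likelihood ratio confidence intervals for complex surveys. \emph{Canad. J. Statist.} 34, 359--375.
\endgroup

\end{document}
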